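\documentclass[12pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\bibpunct{(}{)}{; }{a}{,}{,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\K{\mathbb K}

\begin{document}

\title[Mobility, epidemic and equilibrium]{Mobility, epidemic and equilibrium:\\ a short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the ESIRD model of Fabbri, Federico, Fiaschi and Gozzi, an infinite horizon Mean Field Game of mobility during an epidemic, has an equilibrium from every initial distribution. We assume that mobility costs and aggregate activity are continuous in the population variables, and that the best one-period utility is bounded.

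\smallskip\noindent
We write two explicit equations for values and mobility choices, and solve them by Brouwer's theorem and a diagonal subsequence. No value function, best-reply map or strict concavity is used.

\smallskip\noindent
Continuity and boundedness are implicit in the original proof. We show by examples that neither can be dropped.

\bigskip\noindent
\textit{Keywords}: mean field game, ESIRD, existence of equilibrium, Brouwer's theorem.

\noindent
\textit{JEL Classification}: C62, C72, C73, I1.
\end{abstract}

\maketitle

\section{Introduction}

We give a simpler proof of the existence theorem of \citet{FFFG} for their economic susceptible-infected-recovered-deceased (ESIRD) model.\footnote{It is Theorem 5.4 in the revised version of arXiv:2107.01746, whose formulation and numbering we follow.} In that model a continuum of agents decide every day how much to move for work and for consumption. Moving raises consumption, has a direct cost, and exposes a susceptible agent to infection. The choices of the population determine both the level of economic activity and the course of the epidemic, so the model is a Mean Field Game (MFG) with four states and an infinite horizon.

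\medskip

The original proof applies Tikhonov's fixed point theorem to the best-reply map on a space of infinite sequences. To define this map, one solves an infinite horizon control problem for each strategy of the population. To prove that it is continuous, one needs the convergence of the corresponding value functions, which is stated there without details, and then the convergence of the maximizers, which is deduced from strict concavity.

We avoid these steps by never solving the agent's problem. The values are treated as unknowns, on the same footing as the mobility choices. The first order conditions and the Bellman equation are then written as a fixed point system whose right hand side is a plain formula, with no maximum and no infinite sum. Each equation involves finitely many unknowns, so continuity can be read off the formula. Optimality is checked once, at the solution, from the inequality $\ln r\le r-1$.

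\medskip

The paper makes two contributions. The first is the proof just described (Theorem \ref{th:existence}). It requires that mobility costs and aggregate activity be continuous in the population variables, and that the best one-period utility be bounded (Assumption \ref{ass}). It covers all the parameter values for which consumption is not identically zero, including those for which utility is not strictly concave.

Existence proofs for discrete time MFGs usually pass through the agent's control problem. One strand treats the infinite horizon directly, by infinite dimensional versions of Kakutani's theorem \citep{JR,SBR,DGG}. Another works on a finite horizon and builds backward dynamic programming into the fixed point map, as in \citet{HSY} and \citet{GL}; \citet{ABS} show that limits of finite horizon equilibria are infinite horizon equilibria. Closer to us, \citet{GMS} find stationary solutions by applying Brouwer's theorem to a one-period map on values and distributions. Their map still contains a one-period optimization, whose solution is assumed to be unique.

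The ingredients of our argument are classical, and we claim only their combination for this model. A joint fixed point in values and strategies was used for stochastic games by \citet{Takahashi}, in work closely related to \citet{Fink}; see also \citet[Section 4.3]{FHHH}. Replacing best replies by an explicit continuous adjustment goes back to \citet{Nash}, and the projection form that we use is standard for variational inequalities \citep{HS,Eaves}. Passing to the limit from truncated horizons is familiar from \citet{FL}.

\medskip

The second contribution concerns the hypotheses. \citet{FFFG} do not list continuity and boundedness among their assumptions, although their proof relies on both. We show that the statement is false without them (Proposition \ref{prop:limits}), so making them explicit is unavoidable. In particular, a restriction triggered by a prevalence threshold can destroy all equilibria. \citet[Remark 2]{DGG} give an example in the same spirit for a different, continuous time, game.

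\medskip

Section \ref{sec:model} recalls the model and Section \ref{sec:agent} the problem of a single agent. Section \ref{sec:eq} states the existence theorem, Section \ref{sec:limits} discusses its hypotheses, and Section \ref{sec:concl} concludes. The proof of the theorem is in Appendix \ref{app}.

\section{The model of epidemic and economy}\label{sec:model}

Time is $t\in\N=\{0,1,\dots\}$. The health status of an agent belongs to $\K=\{S,I,R,D\}$, and $\bm\mu(t)=(\mu(t,k))_{k\in\K}\in\mathcal P(\K)$ is its distribution in the population. A living agent chooses a mobility $\bm y=(y_p,y_c)\in[0,1]^2$ for production and for consumption. The set of strategies is
\[
\mathcal A=\big\{\bm\vartheta=(\vartheta_p,\vartheta_c):\N\times\K\to[0,1]^2\ :\ \bm\vartheta(\cdot,D)=(0,0)\big\}.
\]
All the objects below depend on the initial distribution $\bm\mu(0)$ and on the strategy $\bm\vartheta\in\mathcal A$ followed by the population. We leave this out of the notation.

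\subsection{Mobility and epidemic dynamics}

A susceptible agent who chooses $\bm y$ at time $t$ is infected with probability\footnote{The corresponding display in \citet{FFFG} has the agent's production mobility in both terms. This is a misprint, as their aggregate infection rate and their first order conditions show.}
\[
\tau(t,\bm y)=\mu(t,I)\big(\beta_p\vartheta_p(t,I)\,y_p+\beta_c\vartheta_c(t,I)\,y_c\big),
\]
where $\beta_p,\beta_c>0$ and $\beta_p+\beta_c<1$. An infected agent recovers with probability $\pi_R$ and dies with probability $\pi_D$, where $\pi_R+\pi_D\le1$. The transition probabilities $p_{kk'}(t,\bm y)$ from $k$ to $k'$ are therefore
\[
p_{SI}=\tau,\quad p_{SS}=1-\tau,\quad p_{IR}=\pi_R,\quad p_{ID}=\pi_D,\quad p_{II}=1-\pi_R-\pi_D,\quad p_{RR}=p_{DD}=1,
\]
the others being zero. The population evolves by
\begin{equation}\label{eq:mu}
\mu(t+1,k')=\sum_{k\in\K}\mu(t,k)\,p_{kk'}\big(t,\bm\vartheta(t,k)\big).
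\end{equation}

\subsection{Activity and utility}

Aggregate activity is
\[
Z(t)=\phi\big(\mu(t,S)\vartheta_p(t,S),\ \mu(t,I)\vartheta_p(t,I),\ \mu(t,R)\vartheta_p(t,R)\big),
\]
with $\phi:[0,1]^3\to(0,\infty)$ non-decreasing in each variable. The one-period utility is zero in state $D$, and for $k\ne D$ it is
\[
u(t,k,\bm y)=\ln\big[Z(t)(A_0^k+A_1^ky_p)(P_0+P_1y_c)\big]-\sum_{j\in\{p,c\}}\gamma_j(t,k,\bm\mu(t))\,y_j-M .
\]
Here $A_0^k>0$, $A_1^k\ge0$, $M\in\R$, and the mobility costs $\gamma_p,\gamma_c$ are real valued. The constants $P_0,P_1\ge0$ are not both zero, since otherwise nobody could consume. We set $\ln0=-\infty$, which matters only if $P_0=0$. \citet{FFFG} also rank costs and productivities across health states; we do not need these rankings.

\subsection{The assumptions}

\begin{Assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item The function $\phi$ and each of the functions $\gamma_j(t,k,\cdot)$ are continuous.
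\item For each $\bm\mu(0)$ there is $C>0$ such that $\big|\max_{\bm y\in[0,1]^2}u(t,k,\bm y)\big|\le C$ for all $t\in\N$, $k\in\K$ and $\bm\vartheta\in\mathcal A$.
\end{enumerate}
\end{Assumption}

Since $0<\phi(0,0,0)\le Z(t)\le\phi(1,1,1)$, part (ii) holds whenever the costs are bounded. It also holds for arbitrary non-negative costs if $P_0>0$. In both cases $u$ is bounded above, and a lower bound for the maximum is obtained by taking $\bm y=(1,1)$ and $\bm y=(0,0)$, respectively.

\section{The problem of a single agent}\label{sec:agent}

An agent takes $\bm\mu(0)$ and $\bm\vartheta$ as given. If they use the strategy $\bm\eta\in\mathcal A$, their status $k(t)$ is a Markov chain with transitions $p_{kk'}(t,\bm\eta(t,k))$, and their payoff is
\[
J(k;\bm\eta)=\mathbb E\Big[\sum_{t\ge0}(1-\rho)^t\,u\big(t,k(t),\bm\eta(t,k(t))\big)\ \Big|\ k(0)=k\Big],\qquad \rho\in(0,1).
\]
For any function $v:\N\times\K\to\R$ put
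\begin{equation}\label{eq:H}
H(t,k,\bm y)=u(t,k,\bm y)+(1-\rho)\sum_{k'\in\K}p_{kk'}(t,\bm y)\,v(t+1,k').
\end{equation}
The Bellman equation for this problem is $v(t,k)=\max_{\bm y}H(t,k,\bm y)$.

The two components of $\bm y$ enter $H$ separately. Write $(a_p^k,b_p^k)=(A_0^k,A_1^k)$ and $(a_c^k,b_c^k)=(P_0,P_1)$. Then, for $k\ne D$,
\begin{equation}\label{eq:split}
H(t,k,\bm y)=\sum_{j\in\{p,c\}}\big[\ln(a_j^k+b_j^ky_j)-\ell_j(t,k)\,y_j\big]+\text{terms not depending on }\bm y,
\end{equation}
where $\ell_j(t,k)=\gamma_j(t,k,\bm\mu(t))$ for $k=I,R$, and
\begin{equation}\label{eq:ell}
\ell_j(t,S)=\gamma_j(t,S,\bm\mu(t))+(1-\rho)\,\beta_j\,\mu(t,I)\,\vartheta_j(t,I)\,\big(v(t+1,S)-v(t+1,I)\big).
\end{equation}
Thus $\ell_j$ is the marginal cost of moving, infection risk included. It may have either sign.

\section{Equilibrium: definition and existence}\label{sec:eq}

The following is Definition 5.2 of \citet{FFFG}, who adapt it from \citet{JR}.

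\begin{Definition}[Equilibrium]\label{def:eq}
Let $\bm\mu(0)\in\mathcal P(\K)$. An equilibrium is a pair $(v,\bm\vartheta)$, with $v:\N\times\K\to\R$ bounded and $\bm\vartheta\in\mathcal A$, such that, when the population follows $\bm\vartheta$,
\begin{equation}\label{eq:eq}
v(t,k)=\max_{\bm y\in[0,1]^2}H(t,k,\bm y)=H\big(t,k,\bm\vartheta(t,k)\big)\qquad\text{for all }(t,k)\in\N\times\K .
\end{equation}
\end{Definition}

\begin{Theorem}\label{th:existence}
Under Assumption \ref{ass}, there is an equilibrium starting from every $\bm\mu(0)\in\mathcal P(\K)$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Existence in the sense of Nash follows by the usual verification argument, which we include for completeness.

\begin{Corollary}
Under Assumption \ref{ass}, for every $\bm\mu(0)$ there is $\bm\vartheta\in\mathcal A$ such that, when the population follows $\bm\vartheta$, one has $J(k;\bm\eta)\le J(k;\bm\vartheta)$ for all $k\in\K$ and $\bm\eta\in\mathcal A$.
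\end{Corollary}
\begin{proof}
Let $(v,\bm\vartheta)$ be an equilibrium. Iterating $v(t,k)\ge H(t,k,\bm\eta(t,k))$ along the chain started at $k$ gives
\[
v(0,k)\ge\mathbb E\Big[\sum_{t<n}(1-\rho)^tu\big(t,k(t),\bm\eta(t,k(t))\big)+(1-\rho)^nv(n,k(n))\Big],
\]
with equality if $\bm\eta=\bm\vartheta$. Since $u\le C$ and $v$ is bounded, we may let $n\to\infty$. We get $J(k;\bm\eta)\le v(0,k)=J(k;\bm\vartheta)$.
\end{proof}

\section{The limits of the existence theorem}\label{sec:limits}

This section is not needed for Theorem \ref{th:existence}. It shows that no part of Assumption \ref{ass} can simply be removed.

\begin{Proposition}\label{prop:limits}
The conclusion of Theorem \ref{th:existence} may fail if any one of the following is dropped and all the other hypotheses are kept:
\begin{enumerate}[\rm(a)]
\item the continuity of $\phi$;
\item the continuity of the costs;
\item part {\rm(ii)} of Assumption \ref{ass}.
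\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The three examples respect the rankings of \citet{FFFG}: productivities do not depend on the health status, and $\gamma_j(t,R,\cdot)\le\gamma_j(t,S,\cdot)\le\gamma_j(t,I,\cdot)$. Example (b) is a quarantine that starts when prevalence reaches a threshold. If agents expect it, they move less and the threshold is missed. If they do not expect it, the threshold is reached.

\begin{Remark}\label{rem:bound}
By \eqref{eq:H} and \eqref{eq:eq}, along any equilibrium
\[
\big|\max_{\bm y}u(t,k,\bm y)\big|\le(2-\rho)\sup|v|.
\]
If the costs do not depend on $\bm\mu$, the population affects $u$ only through the bounded term $\ln Z(t)$. In that case Assumption \ref{ass}(ii) is necessary for existence.
\end{Remark}

\section{Concluding remarks}\label{sec:concl}

We proved that the ESIRD model has an equilibrium under the continuity and boundedness conditions of Assumption \ref{ass}. The only tool beyond elementary analysis was Brouwer's theorem. The dynamic programming principle, the stability of value functions and the continuity of maximizers played no role.

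Like the original proof, ours says nothing about uniqueness. Nor does it address the recursive algorithm of \citet{FFFG}. Finally, Proposition \ref{prop:limits} shows that policies with sharp thresholds need a separate argument, whereas their continuous approximations, with bounded costs, are covered by Theorem \ref{th:existence}.

\appendix

\section{Proofs}\label{app}

\begin{Theorem}[Brouwer; see, e.g., \citealp{GD}]\label{th:brouwer}
Every continuous map of a nonempty compact convex subset of $\R^N$ into itself has a fixed point.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{th:existence}]
Fix $\bm\mu(0)$ and let $L=C/\rho$. Write $[r]_\alpha^{\alpha'}=\min\{\max\{r,\alpha\},\alpha'\}$. Set $v(\cdot,D)=0$ and $\bm\vartheta(\cdot,D)=(0,0)$, so that \eqref{eq:eq} holds for $k=D$. For $t\in\N$, $k\ne D$ and $j\in\{p,c\}$, consider the equations
\begin{align}
\vartheta_j(t,k)&=\Big[\vartheta_j(t,k)+b_j^k-\ell_j(t,k)\big(a_j^k+b_j^k\vartheta_j(t,k)\big)\Big]_0^1,\label{eq:sys1}\\
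v(t,k)&=\Big[H\big(t,k,\bm\vartheta(t,k)\big)\Big]_{-L}^{L}.\label{eq:sys2}
\end{align}

\smallskip\noindent\textbf{The system has a solution.}
Collect the unknowns of date $t$ in a point $x_t$ of the box $X=([0,1]^2\times[-L,L])^3$. The system reads
\begin{equation}\label{eq:F}
x_t=F_t(x_0,\dots,x_{t+1}),\qquad t\in\N,
\end{equation}
where $F_t$ takes values in $X$. Each $F_t$ is continuous. Indeed, $\bm\mu(t)\in\mathcal P(\K)$ is a polynomial in $x_0,\dots,x_{t-1}$ by \eqref{eq:mu}, the functions $\phi$ and $\gamma_j(t,k,\cdot)$ are continuous, and so is $r\mapsto[r]_{-L}^L$ on $[-\infty,\infty)$.

Given $n\ge1$, freeze $x_t=0$ for $t\ge n$ and apply Theorem \ref{th:brouwer} to $(F_0,\dots,F_{n-1}):X^n\to X^n$. This gives a sequence $(x^n_t)_{t\in\N}$ in $X$ that satisfies \eqref{eq:F} for $t<n$. Along a diagonal subsequence of $n$, $x_t^n$ converges for every $t$. By continuity of $F_t$, the limit satisfies \eqref{eq:F} for all $t$.

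\smallskip\noindent\textbf{A solution is an equilibrium.}
Fix $t$, $k\ne D$ and $j$, and drop them from the notation. Put $d=b-\ell(a+b\vartheta)$. Equation \eqref{eq:sys1} says that $\vartheta=1$ if $d>0$, and $\vartheta=0$ if $d<0$. Moreover $a+b\vartheta>0$: otherwise $a=\vartheta=0$ and $d=b>0$, a contradiction. Hence, by $\ln r\le r-1$,
\[
\ln\frac{a+by}{a+b\vartheta}-\ell\,(y-\vartheta)\ \le\ \frac{d\,(y-\vartheta)}{a+b\vartheta}\ \le\ 0\qquad\text{for all }y\in[0,1].
\]
By \eqref{eq:split}, $\bm\vartheta(t,k)$ maximizes $H(t,k,\cdot)$. Since $|v|\le L$, \eqref{eq:H} and Assumption \ref{ass}(ii) give
\[
\big|H(t,k,\bm\vartheta(t,k))\big|=\big|\max_{\bm y}H(t,k,\bm y)\big|\le C+(1-\rho)L=L.
\]
So the truncation in \eqref{eq:sys2} has no effect, and \eqref{eq:eq} holds with $v$ bounded.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{prop:limits}]
We start from the following economy, and change it in three ways:
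\begin{gather*}
A_0^k=A_1^k=P_0=P_1=1,\qquad M=0,\qquad \beta_p=\beta_c=\pi_R=\pi_D=\tfrac14,\qquad \rho=\tfrac12,\\
\mu(0,S)=\mu(0,I)=\tfrac12,\qquad \phi\equiv1,\qquad \gamma_c\equiv1,\qquad
\gamma_p(t,\cdot,\cdot)\equiv\begin{cases}1/2&\text{if }t\in\{0,2\},\\ 1&\text{otherwise.}\end{cases}
\end{gather*}
For $\ell\in[\frac12,1]$, the only maximizer of $\ln(1+y)-\ell y$ on $[0,1]$ is $1/\ell-1$. The maximum is $0$ for $\ell=1$, and $\kappa:=\ln2-\frac12>0$ for $\ell=\frac12$. Put
\[
g(\xi)=\frac{8-\xi}{8+\xi},\qquad s^*=g(\kappa/8),\qquad m=\frac{4+s^*}{32}.
\]

\smallskip\noindent\textbf{Cases (a) and (b).}
In case (a), change $\phi$ to $2$ where its second argument is at least $m$. In case (b), change $\gamma_p(2,I,\bm\mu)$ to $1$ where $\mu(I)\ge m$. Suppose that $(v,\bm\vartheta)$ is an equilibrium.

Whenever $\gamma_j=1$ for all living agents, the infected choose $\vartheta_j=0$. Then $\ell_j=1$ for everyone by \eqref{eq:ell}, and everyone chooses $\vartheta_j=0$. So nobody ever moves for consumption. At dates $t\notin\{0,2\}$ nobody moves at all, nobody is infected, and realized utility is zero. As $v$ is bounded, \eqref{eq:eq} gives $v(t,\cdot)=0$ for $t\ge3$. It follows that $v(2,k)=\max_{\bm y}u(2,k,\bm y)$ and
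\[
\xi:=v(1,S)-v(1,I)=\tfrac12v(2,S)-\tfrac14v(2,I)-\tfrac18v(2,R).
\]
If $\mu(2,I)<m$, then $v(2,k)=\kappa$ for $k\ne D$, so $\xi=\kappa/8$. If $\mu(2,I)\ge m$, then in case (a) we have $\vartheta_p(2,I)=1$, $Z(2)=2$ and $\xi=(\kappa+\ln2)/8$, while in case (b) we have $v(2,I)=0$ and $\xi=3\kappa/8$. In all cases $0<\xi<8$.

At date $0$ the infected choose $\vartheta_p=1$, so $\ell_p(0,S)=\frac12+\frac{\xi}{16}$ and $s:=\vartheta_p(0,S)=g(\xi)$. By \eqref{eq:mu}, $\mu(2,I)=(4+s)/32$. Now, if $s<s^*$, then $\mu(2,I)<m$, so $\xi=\kappa/8$ and $s=s^*$. If $s\ge s^*$, then $\mu(2,I)\ge m$, so $\xi>\kappa/8$ and $s<s^*$, because $g$ is strictly decreasing. Both alternatives are contradictory.

\smallskip\noindent\textbf{Case (c).}
Change $P_0$ to $0$ and $\gamma_c(t,\cdot,\cdot)$ to $t+1$. For $k\ne D$ and any strategy of the population,
\[
\max_{\bm y}u(t,k,\bm y)\le\kappa-\ln(t+1)-1\longrightarrow-\infty .
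\]
By Remark \ref{rem:bound}, there is no equilibrium.
\end{proof}

\end{document}
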